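# Asking Before Classifying: Opt-Out Rules in Equilibrium Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals can comply, cheat, or abstain, the best classifier may reward very low scores, and the known bound on its number of cuts grows with the number of ways to cheat. We ask what changes if individuals may choose their classifier from a menu before being scored. Under a monotone likelihood ratio assumption and a regularity condition on costs, every menu is dominated by an *opt-out rule*: a choice between an ordinary threshold and a lottery that ignores the score. The opt-out rule has the same true positive rate, induces weakly more compliance, and hands out weakly fewer rewards, however many ways there are to cheat. It is therefore optimal for compliance and precision objectives under any quota. Unless the optimal rule eliminates cheating, individuals opt out when their cost exceeds the monopoly price of the cost distribution, whatever the signals, stakes, or costs of cheating. The regularity condition holds for all log-concave densities and cannot be weakened. For arbitrary objectives and exponential-family signals, every option on the menu can be taken to reward a single interval of scores.

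## 1 Introduction

A test that rewards high scores gives people a reason to comply with a standard, and also a reason to fake compliance. A designer who anticipates both responses may want a rule quite unlike the one a statistician would choose. Penn and Patty (2025) show that the best rule can be an *outer two-cut rule*, which rewards the highest and lowest scores and punishes those in between. Rewarding low scores makes doing nothing more attractive, and so draws people away from cheating. With $N$ behaviors whose signal densities form a Chebyshev system, and no quota, Penn and Patty (2026) show that $N-1$ cuts suffice.

These results require everyone to face the same classifier. The designer must then infer from a noisy score who has abstained, although abstainers would volunteer this in exchange for the reward intended for them. We allow the designer to post a menu of classifiers and ask which menu is best.

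Our first result (Theorem 1) is that two options are enough to dominate any menu: take a threshold test, or skip it and enter a lottery. The comparison is with all menus of all classifiers, and it needs no Chebyshev or exponential-family assumption. For log-concave costs the improvement is strict over every classifier that leaves some cheating and is not a positive threshold.

We then determine the lottery (Theorem 2). The designer is in effect selling relief from effort, with payment made in reward probability. The marginal individual who opts out has the cost $c$ that maximizes $c(1-F(c))$, where $F$ is the distribution of costs. Finally, we consider designers who may wish to depress compliance (Theorem 3). Even they have no need for an outer two-cut rule.

**Our contribution.**

1. *Dominance.* Opt-out rules dominate all menus in compliance and in the number of rewards, at each true positive rate.
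2. *Optimal design.* They are optimal for a broad class of objectives under any quota, with an opt-out margin given by a monopoly price.
3. *Tightness.* Our condition on $F$ is necessary and sufficient for this optimality to hold in all environments.
4. *Arbitrary objectives.* With exponential-family signals, menus of interval rules suffice. With one intermediate cheating behavior, one interval rule and one lottery suffice.

**Relation to Strategic Classification.** The literature following Hardt et al. (2016) mostly studies a single rule applied to everyone. This includes work on genuine improvement (Kleinberg and Raghavan 2020) and on endogenous compliance (Jung et al. 2020). Horowitz et al. (2024) let candidates decide whether to apply to a single classifier. Shi, Wainwright and Bates (2025) design menus of hypothesis tests, with monetary transfers and with agents who cannot affect the data. Beyhaghi et al. (2023) study lottery menus when agents choose their observed quality directly. Our model is that of Penn and Patty (2025), with menus and several ways to cheat. They suggest that combining thresholds with lotteries can imitate a two-cut rule at some loss of efficiency. We find that when the lottery is offered as an alternative to the threshold, the ranking is reversed.

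**Relation to Self-Reporting and Screening Models.** Leniency for those who identify themselves is an old idea. Kaplow and Shavell (1994) show that self-reporting saves enforcement costs and reduces risk. Innes (2001), the closest in spirit, shows that it saves violators' spending on avoiding detection. Siegel and Strulovici (2023) derive plea bargains and binary verdicts as an optimal judicial mechanism. Here individuals are risk neutral, testing is free, and the designer does not care about their effort costs. The gain is entirely in the confusion matrix. Dessein, Frankel and Kartik (2024) observe that a college with commitment power generally cannot gain by making scores optional. Our option matters because it is exercised before the score is drawn.

The tools we borrow are the Neyman–Pearson lemma and the revenue-curve view of screening (Myerson 1981; Bulow and Roberts 1989). Related arguments appear in work on money burning (Hartline and Roughgarden 2008) and on type-dependent outside options (Jullien 2000; Dworczak and Muir 2024). In our problem, the outside option is to take the test meant for compliers and cheat on it.

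**Structure of the article.** Section 2 sets up the model. Section 3 establishes the dominance and optimality of opt-out rules. Section 4 treats arbitrary objectives. Section 5 gives examples and Section 6 concludes. The Appendix contains the proofs.

## 2 Baseline Model

An individual chooses a behavior $\beta$ from a finite set $\mathcal B$. Behavior $1$ is *compliance*, behavior $0$ is *abstention*, and all others are forms of *cheating*. Behavior $\beta$ costs $\kappa_\beta c$, where $\kappa_0=0$, $\kappa_1=1$, and the remaining $\kappa_\beta$ are distinct points of $(0,1)$. The cost $c$ is private. It has CDF $F$ and a continuous density $f>0$ on $\mathbf R$.

Behavior $\beta$ generates a score $s$ with CDF $G_\beta$ and continuous density $g_\beta>0$ on $\mathbf R$. We assume that high scores point to compliance:
$$g_1/g_\beta\ \text{ is strictly increasing for every }\beta\ne1 .$$
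The noncompliant behaviors need not be ordered among themselves.

A *classifier* is a measurable map $\delta:\mathbf R\to[0,1]$ giving the probability of a reward worth $r>0$. We write $S_\beta(\delta)=\int\delta g_\beta$ and identify classifiers that agree almost everywhere. A *menu* $M$ is a finite nonempty set of classifiers. A single classifier is a menu with one element.

**Timing of Decisions.**

1. The designer commits to a menu $M$.
2. The individual learns $c$, then chooses a classifier $\delta\in M$ and an unobserved behavior $\beta$.
3. The score is drawn from $G_\beta$, and the reward is given with probability $\delta(s)$.

If the classifier were chosen after the score, the menu would amount to the single classifier $\max_{\delta\in M}\delta(s)$.

### 2.1 Individual Incentives & Behavior

An individual who plans on $\beta$ is rewarded with probability
$$S_\beta(M)=\max_{\delta\in M}S_\beta(\delta),$$
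and chooses $\beta$ to maximize $rS_\beta-\kappa_\beta c$. The best behavior is unique except at finitely many $c$. She complies when $c$ is below
$$c^*(M)=\min_{\beta\neq1}\frac{r(S_1-S_\beta)}{1-\kappa_\beta}.$$
Three numbers determine the confusion matrix: the *true positive rate* $S_1(M)$, the *prevalence* of compliance $\pi(M)=F(c^*(M))$, and the *share rewarded* $v(M)$.

Menus add nothing when cheating is impossible. If $S_1(M)\ge S_0(M)$, a mixture of the compliers' classifier with the constant $S_1(M)$ reproduces both numbers, and the other case is symmetric.

**The Designer's Payoff.** The designer receives $A_1$ from a true positive, $A_0$ from a false negative, $B_1$ from a true negative, and $B_0$ from a false positive. Cheaters count as noncompliant. True positives have mass $\pi S_1$ and false positives have mass $v-\pi S_1$, so the expected payoff is
$$u_D=B_1+\pi\big[S_1(A_1-B_0)+(1-S_1)(A_0-B_1)\big]-(B_1-B_0)\,v. \tag{1}$$
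The vector $(A_1,A_0,B_1,B_0)$ is $(1,0,1,0)$ for *accuracy*, $(1,1,0,0)$ for *compliance*, and $(1,p,p,0)$ for *$p$-precision*, where $0<p<1$. A *quota* $q\in(0,1]$ requires $v\le q$.

### 2.2 Threshold & Opt-Out Rules

The *positive threshold rule* $\delta_\tau$ rewards exactly the scores $s\geq\tau$, where $\tau\in[-\infty,\infty]$. A *lottery* $\ell$ is the constant classifier $\delta\equiv\ell$.

**Definition 1.** An **opt-out rule** is a menu $\{\delta_\tau,\ell\}$ with $S_0(\delta_\tau)\le\ell\le S_1(\delta_\tau)$.

It is convenient to index the lottery by the cost $m\in[0,\infty]$ of an individual who is indifferent between the options. Let $O(\tau,m)$ be the opt-out rule with
$$\ell=\max_{\beta}\{S_\beta(\delta_\tau)-\kappa_\beta m/r\}, \tag{2}$$
where $\ell=S_0(\delta_\tau)$ if $m=\infty$. As $m$ rises, (2) falls continuously from $S_1(\delta_\tau)$ to $S_0(\delta_\tau)$, so every opt-out rule has this form. Individuals with $c<m$ behave as they would under $\delta_\tau$ alone. Those with $c>m$ abstain and take the lottery. We call $m$ the *opt-out margin*. If $\ell=S_0(\delta_\tau)$, the lottery is *idle* and the outcome is that of $\delta_\tau$.

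## 3 Opting Out and the Monopoly Price

Define the *revenue curve* of the cost distribution and its *monopoly price* by
$$R(c)=c\,(1-F(c)),\qquad \hat c=\inf\{c\ge0:R'(c)\le0\}\in(0,\infty].$$

**Assumption 1.** The function $\max\{R'(c),0\}$ is nonincreasing on $[0,\infty)$.

*Remark.* The assumption says that $R$ is concave between $0$ and $\hat c$ and nonincreasing afterwards. Writing $h=f/(1-F)$ for the hazard rate, we have $R'=(1-F)(1-ch)$. So the assumption holds whenever $ch(c)$ is nondecreasing on $[0,\infty)$. A log-concave density has a nondecreasing hazard rate. In that case Assumption 1 holds, $\hat c$ is finite, and $R$ is strictly decreasing beyond $\hat c$.

**Theorem 1.** *Suppose Assumption 1 holds. Given any menu $M$, choose $\tau$ with $S_1(\delta_\tau)=S_1(M)$ and let $m=\max\{\hat c,c^*(M)\}$. Then $O=O(\tau,m)$ satisfies*
$$S_1(O)=S_1(M),\qquad \pi(O)\ge\pi(M),\qquad v(O)\le v(M).$$
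*Suppose further that $R$ is strictly decreasing beyond $\hat c$, that $M$ is a single classifier other than a positive threshold rule, and that a positive share cheats under $M$. Then $m$ can be chosen to make both inequalities strict.*

*Intuition for Theorem 1.* Suppose those just below the margin $m$ cheat at cost $\kappa c$, and raise $\ell$ by $\varepsilon$. Those already opting out collect $\varepsilon(1-F(m))$ more rewards. A further mass $f(m)r\varepsilon/\kappa$ stops cheating, and each of them gives up reward probability $\kappa m/r$ to avoid the effort. The net change in rewards is, to first order,
$$\varepsilon\,[\,1-F(m)-mf(m)\,]=\varepsilon R'(m).$$
Both $\kappa$ and $r$ cancel, and the best margin is $\hat c$. The proof shows that richer menus cannot do better, including menus that tempt heavy cheaters into lighter cheating.

*Why Theorem 1 matters.* The theorem does not refer to the designer's payoffs. The opt-out rule produces weakly more true positives and weakly fewer false positives than $M$, and it meets every quota that $M$ meets. By (1), it is also at least as accurate as any menu whose true positive rate is at least $1/2$.

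For the next class of designers, no condition on the true positive rate is needed.

**Theorem 2.** *Suppose Assumption 1 holds and*
$$A_1\ge B_0,\qquad A_0\ge B_1,\qquad B_1\ge B_0. \tag{3}$$
*For every quota, some opt-out rule $O(\tau,m)$ is optimal among all menus. It can be chosen so that either $m=\hat c$, or $m>\hat c$ and nobody cheats.*

*Why Theorem 2 matters.* Condition (3) says that the designer weakly prefers compliance given either decision, and does not prefer rewarding a noncomplier to punishing her. It covers the compliance and $p$-precision objectives. Whenever the rule in Theorem 2 leaves some cheating and its lottery is not idle, the share opting out is exactly $1-F(\hat c)$. This share does not depend on the signals, the stakes, the ways to cheat, the quota, or the payoff weights. For standard Normal costs it is $22.6\%$.

Because classifiers are menus, the theorem also limits what non-monotone rules can achieve in the original model.

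**Corollary 1.** *Under the hypotheses of Theorem 2:*

*(a) If $r\le\hat c\cdot\min_{\beta\ne0}\kappa_\beta$, a positive threshold rule is optimal for every quota.*

*(b) If $\hat c<\infty$ and there is no quota, no classifier or menu improves on the best positive threshold rule by more than $(B_1-B_0)R(\hat c)/r$.*

### 3.1 Cost Distributions That Require Richer Menus

Where $R$ is increasing but not concave, the designer can save rewards by adding an option aimed at light cheaters. This happens for every $F$ excluded by Assumption 1.

**Proposition 1.** *Suppose $F$ violates Assumption 1. Then there is an environment with cost distribution $F$, two cheating behaviors, Normal signals, a compliance-maximizing designer and a quota, in which some feasible menu is strictly better than every feasible opt-out rule.*

Thus Assumption 1 holds if and only if opt-out rules are optimal in all environments with cost distribution $F$ and payoffs satisfying (3).

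## 4 Arbitrary Objectives and Interval Rules

A designer who violates (3) may want less compliance, as accuracy maximizers sometimes do. To cover every objective we drop Assumption 1 and adopt the signal assumption of Penn and Patty (2025).

**Assumption 2.** The densities have the form $g_\beta(s)=k(s)e^{a_\beta+b_\beta T(s)}$, where $k>0$, $T$ is continuous and strictly increasing, and the $b_\beta$ are distinct.

An *interval rule* rewards exactly the scores in an interval, which may be empty or unbounded. These are the positive thresholds, the negative thresholds, and the inner two-cut rules. Two menus are *equivalent* if almost every individual has the same behavior and reward probability under both.

**Theorem 3.** *Suppose Assumption 2 holds.*

*(a) Every menu is equivalent to a menu of at most $|\mathcal B|$ interval rules.*

*(b) If $\mathcal B=\{0,\chi,1\}$ and $b_0<b_\chi<b_1$, every menu is equivalent to one consisting of an interval rule and a lottery.*

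*Why Theorem 3 matters.* Equivalence preserves all payoffs and quotas, for every cost distribution. Under Assumption 2, then, a designer needs to reward separated ranges of scores only because everyone must share one classifier.

## 5 Illustrative Examples

Both examples use the environment of Example 2 in Penn and Patty (2025). Costs are standard Normal, $r=3$, and there is one way to cheat, with $\kappa_\chi=0.4$. Scores are Normal with unit variance and means $0$, $1.75$ and $2$ under abstention, cheating and compliance. Here $\hat c\approx0.752$ and $R(\hat c)\approx0.170$.

They report that the most accurate threshold is $\tau=1.11$, and that the outer two-cut rule punishing $(-0.04,1.28)$ is more accurate. Table 1 recomputes the outcomes of these rules and compares them with two opt-out rules.

| | Threshold $1.11$ | Outer two-cut | $O(1.11,\hat c)$ | $O(1.211,\hat c)$ |
|---|---|---|---|---|
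| Accuracy | 61.7% | 62.1% | 64.0% | 63.9% |
| Compliance | 64.5% | 63.2% | 64.5% | 65.5% |
| Cheating | 35.5% | 20.9% | 12.9% | 11.9% |
| True positive rate | 81.3% | 78.5% | 81.3% | 78.5% |
| Share rewarded | 78.7% | 73.9% | 76.4% | 73.5% |

*Table 1: Single classifiers and opt-out rules.*

**Example 1.** *A Lottery That Reduces the Number of Rewards.* Keep the threshold at $1.11$ and offer anyone who skips the test a reward with probability $\ell\approx0.639$. No individual is worse off and compliance is unchanged. Yet the share rewarded falls by $\kappa_\chi R(\hat c)/r\approx2.3$ percentage points, all of it in false positives. The gain in accuracy is nearly six times the gain from the two-cut rule.

**Example 2.** *Dominating the Two-Cut Rule.* Applying Theorem 1 to the two-cut rule gives $\tau\approx1.211$ and $\ell\approx0.605$. Compliers are rewarded as often as before. More people comply, fewer cheat, and fewer rewards are used.

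## 6 Conclusion

Rewarding low scores is an indirect way of paying people not to cheat, and some of the payment goes to unlucky cheaters. An opt-out makes the payment directly. With regular costs, a threshold and a lottery then dominate every menu, and the size of the lottery comes from a monopoly pricing problem.

Two questions remain open. Theorems 1 and 2 use the assumption that compliance is both the costliest behavior and the one most indicated by high scores, so they do not cover cheating that outscores compliance. We have also not solved the problem in which the designer may randomize over who is induced to comply (see Appendix A.2).

## A Technical Appendix

### A.1 Proofs

We begin with the form of the Neyman–Pearson lemma that we use.

**Lemma 1.** *Let $g_\beta/g_\alpha$ be strictly monotone. Among classifiers with a given value of $S_\alpha$, the value of $S_\beta$ is uniquely minimized by rewarding a half-line on the side where the ratio is lowest. It is uniquely maximized by rewarding a half-line on the other side.*

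*Proof.* If $S_\alpha\in\{0,1\}$ there is only one classifier. Otherwise let $H$ be the half-line on the low side with the given $S_\alpha$, and let $\lambda$ be the ratio at its endpoint. For any $\delta$ with the same $S_\alpha$,
$$S_\beta(\delta)-S_\beta(\mathbf 1_H)=\int(\delta-\mathbf 1_H)(g_\beta-\lambda g_\alpha).$$
The integrand is nonnegative, and away from the endpoint it is positive wherever $\delta\ne\mathbf 1_H$. The argument for the maximum is symmetric. ∎

Comparing $\delta_\tau$ with a constant classifier shows that $S_\beta(\delta_\tau)\le S_1(\delta_\tau)$ for all $\beta$. Hence $c^*(\delta_\tau)\ge0$.

Next we represent each menu as a random price. The individual's payoff in excess of her payoff from complying is
$$Z_M(c)=\max_\beta\big\{(1-\kappa_\beta)c-r\,(S_1(M)-S_\beta(M))\big\}. \tag{4}$$
This function is convex and piecewise linear. It is zero exactly on $(-\infty,c^*(M)]$ and has slope $1$ for large $c$. Its right derivative is therefore the CDF of a finitely supported random variable $P_M$, whose least value is $c^*(M)$, and
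$$Z_M(c)=\mathbb E\max\{c-P_M,0\}.$$
A positive share cheats if and only if $Z_M$ has a slope in $(0,1)$, that is, if and only if $P_M$ is not constant. We write $Z_\tau$ and $P_\tau$ when $M=\{\delta_\tau\}$.

**Lemma 2.** *(a) For every menu, $v(M)=S_1(M)-\mathbb E R(P_M)/r$.*

*(b) For $O=O(\tau,m)$, we have $S_1(O)=S_1(\delta_\tau)$, and $P_O$ is distributed as $\min\{P_\tau,m\}$.*

*Proof.* (a) If $c$ is not a kink of $Z_M$ and $\beta$ is optimal at $c$, then $Z_M'(c)=1-\kappa_\beta$. So
$$r(S_1-S_\beta)=cZ_M'(c)-Z_M(c)=\mathbb E\big[P_M\mathbf 1\{P_M<c\}\big].$$
Integrating against $F$ gives $r(S_1-v)=\mathbb E[P_M(1-F(P_M))]$.

(b) Since $\ell\le S_1(\delta_\tau)$, the lottery does not change $S_1$. It adds the terms $(1-\kappa_\beta)c-r(S_1-\ell)$ to the maximum in (4). These are nonpositive for $c<0$, and are largest at $\beta=0$ for $c\ge0$. Hence
$$Z_O(c)=\max\{Z_\tau(c),\ c-r(S_1-\ell)\}.$$
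If $m=\infty$, the second term already appears in $Z_\tau$, so $Z_O=Z_\tau$. Otherwise (2) shows that it equals $Z_\tau(m)+c-m$. The slopes of $Z_\tau$ are at most $1$, so $Z_O$ agrees with $Z_\tau$ below $m$ and has slope $1$ above $m$. ∎

**Proof of Theorem 1.** Write $c^*=c^*(M)$. Lemma 2(b) gives $S_1(O)=S_1(M)$. By Lemma 2, the two inequalities are equivalent to
$$\min\{c^*(\delta_\tau),m\}\ge c^*\qquad\text{and}\qquad \mathbb ER(\min\{P_\tau,m\})\ge\mathbb ER(P_M). \tag{5}$$

*Step 1: Anyone can use the compliers' classifier.* Let $\delta\in M$ attain $S_1(M)$. By Lemma 1, $S_\beta(M)\ge S_\beta(\delta)\ge S_\beta(\delta_\tau)$ for all $\beta$. Thus
$$\Gamma(c):=Z_M(c)-Z_\tau(c)\ge0\quad\text{for all }c. \tag{6}$$
In particular $Z_\tau(c^*)=0$, so $c^*\le c^*(\delta_\tau)$. Since $m\ge c^*$, this proves the first part of (5).

*Step 2: The case $c^*\ge\hat c$.* Here $m=c^*$, so $\min\{P_\tau,m\}=c^*$. Also $P_M\ge c^*$, and $R$ is nonincreasing beyond $\hat c$. So $\mathbb ER(P_M)\le R(c^*)$, as required.

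*Step 3: The case $c^*<\hat c$.* Here $m=\hat c$. Define
$$\rho(c)=\begin{cases}1-F(0)&c<0,\\ \max\{R'(c),0\}&c\ge0,\end{cases}\qquad \bar R(c)=\int_0^c\rho .$$
By Assumption 1, $\rho$ is continuous, nonnegative and nonincreasing. For $c\ge0$ we have $\bar R(c)=R(\min\{c,\hat c\})\ge R(c)$. For $c<0$ we have $\bar R(c)=c(1-F(0))\ge R(c)$. Because $P_\tau\ge0$, it follows that
$$\mathbb ER(\min\{P_\tau,\hat c\})-\mathbb ER(P_M)\ \ge\ \mathbb E\bar R(P_\tau)-\mathbb E\bar R(P_M).$$
Choose $K$ so that both random variables lie in $(-K,K)$. Then $\mathbb E\bar R(P_M)=\bar R(K)-\int_{-K}^K\rho Z_M'$, and likewise for $P_\tau$. Integrating by parts, with $\Gamma(-K)=0$,
$$\mathbb E\bar R(P_\tau)-\mathbb E\bar R(P_M)=\int_{-K}^K\rho\,\Gamma'=\rho(K)\Gamma(K)+\int_{-K}^K\Gamma\,d(-\rho). \tag{7}$$
This is nonnegative by (6), which completes the proof of (5).

*Step 4: Strictness.* Let $M=\{\delta\}$ with $\delta\ne\delta_\tau$. By Lemma 1, $S_\beta(\delta)>S_\beta(\delta_\tau)$ for every $\beta\ne1$. Hence $c^*<c^*(\delta_\tau)$. For $c>c^*$, the value $Z_M(c)$ is positive and exceeds every term defining $Z_\tau(c)$, so $\Gamma(c)>0$.

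If $c^*<\hat c$, the first part of (5) is therefore strict. The right side of (7) integrates $\Gamma$ against a nonnegative measure that gives $(c^*,K]$ mass $\rho(c^*)>0$. So the second part is strict too.

If $c^*\ge\hat c$, the presence of cheating gives $\Pr[P_M>c^*]>0$. Since $R$ is strictly decreasing beyond $\hat c$, we get $\mathbb ER(P_M)<R(c^*)$. Choose $m\in(c^*,c^*(\delta_\tau))$ close enough to $c^*$ that $R(m)>\mathbb ER(P_M)$. Then $\min\{P_\tau,m\}=m$, and both parts of (5) are strict. ∎

**Proof of Theorem 2.** The pairs $(\tau,\ell)$ in Definition 1 form a compact set, on which the vector $(S_\beta)_\beta$ is continuous. At any such vector, all but finitely many individuals have a unique best behavior, which remains best at nearby vectors. By bounded convergence, $\pi$, $v$ and $u_D$ are continuous in $(\tau,\ell)$. The rule that rewards nobody meets the quota, so there is a best feasible opt-out rule.

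Under (3), the payoff (1) is nondecreasing in $\pi$ and nonincreasing in $v$ for fixed $S_1$. By Theorem 1, each feasible menu is then weakly worse than some feasible opt-out rule. So the best feasible opt-out rule is optimal among all menus.

Apply Theorem 1 to this rule itself. The result is an optimal rule $O(\tau,m)$ with either $m=\hat c$ or $\hat c<m\le c^*(\delta_\tau)$. In the second case $\min\{P_\tau,m\}$ is constant, so nobody cheats. ∎

**Proof of Corollary 1.** Let $O=O(\tau,m)$ be optimal, with $m\ge\hat c$.

(a) For every $\beta\ne0$ we have $\kappa_\beta m/r\ge1$. So (2) gives $\ell=S_0(\delta_\tau)$, and the lottery is idle.

(b) By Lemma 2, $O$ and $\delta_\tau$ have the same $S_1$, and $\pi(O)\le\pi(\delta_\tau)$. Since $P_\tau\ge0$ and $0\le R\le R(\hat c)$ on $[0,\infty)$,
$$v(\delta_\tau)-v(O)=\mathbb E\big[R(\min\{P_\tau,m\})-R(P_\tau)\big]/r\le R(\hat c)/r.$$
The claim follows from (1). ∎

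**Proof of Proposition 1.**

*Step 1: An interval where $R$ is increasing and not concave.* There are $0\le x_0<y$ with $R'(y)>\max\{R'(x_0),0\}$. Pick $\lambda$ strictly between these two numbers, and let $x$ be the last point of $[x_0,y]$ at which $R'=\lambda$. Then $x>0$, $R'\geq\lambda>0$ on $[x,y]$, and $R'(x)<R'(y)$. So $R$ is increasing and not concave on $[x,y]$. By continuity there are $x<a<z<b\le y$ and $\theta\in(0,1)$ with
$$z=(1-\theta)a+\theta b,\qquad R(z)<(1-\theta)R(a)+\theta R(b). \tag{8}$$

*Step 2: The environment.* Let the behaviors be $0,\psi,\chi,1$. Their scores are Normal with unit variance and means $-2L,-L,-\tfrac12,\tfrac12$, where $L$ is large. Write $\Phi$ for the standard Normal CDF and set
$$\sigma=\Phi(-\tfrac12),\qquad r=\Big(\frac{\sigma}{z}+\frac{1-2\sigma}{x}\Big)^{-1},\qquad \kappa_\chi=\kappa=\frac{r\sigma}{z},\qquad \kappa_\psi=\theta\kappa .$$
Then $\kappa\in(0,1)$ and $r(1-2\sigma)=(1-\kappa)x$.

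Under the threshold $\tau=0$ we have $S_1=1-\sigma$ and $S_\chi=\sigma$, while $S_\psi,S_0\to0$ as $L\to\infty$. For large $L$, $S_\psi<\theta S_\chi+(1-\theta)S_0$, so nobody chooses $\psi$. From (4), $P_\tau$ equals $x$ with probability $1-\kappa$, and otherwise equals $z_L=z-rS_0/\kappa\in(x,z)$.

*Step 3: A better menu.* Let $M$ consist of this threshold and the indicator of the interval centered at $-L$ that has probability $\sigma'=\theta\kappa b/r$ under $\psi$. Note that $\sigma'=\sigma\theta b/z<\sigma$. For large $L$,
$$(S_\psi,S_\chi,S_1)(M)=(\sigma',\sigma,1-\sigma),$$
and $S_0(M)\to0$. From (4), $P_M$ takes the values $x$, $a$ and $b-rS_0(M)/(\theta\kappa)$, with probabilities $1-\kappa$, $\kappa(1-\theta)$ and $\kappa\theta$. By (8) we can fix $L$ so large that
$$\mathbb ER(P_M)>(1-\kappa)R(x)+\kappa R(z). \tag{9}$$
Set $q=v(M)$. The menu $M$ is feasible and induces compliance $F(x)$.

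*Step 4: No opt-out rule matches it.* Suppose $O(\tau,m)$ induces compliance at least $F(x)$. Then $m\ge x$ and
$$x\le c^*(\delta_\tau)\le\frac{r\,[\Phi(\frac12-\tau)-\Phi(-\frac12-\tau)]}{1-\kappa}.$$
The right side has maximum $x$, attained only at $\tau=0$. So $\tau=0$, and the rule has the same $S_1$ as $M$. Since $R$ increases on $[x,z]$,
$$\mathbb ER(\min\{P_\tau,m\})\le(1-\kappa)R(x)+\kappa R(z).$$
By (9) and Lemma 2, the rule violates the quota. ∎

Theorem 3 rests on a version of the classical argument for two-sided tests (Lehmann and Romano 2005, §3.7).

**Lemma 3.** *Under Assumption 2, let $\alpha$ and $\beta$ be adjacent in the ordering of the $b$'s. For each classifier $\delta$ there is an interval rule with the same $S_\alpha$ and $S_\beta$, and with weakly smaller $S_\gamma$ for every other $\gamma$.*

*Proof.* Let $\sigma=S_\alpha(\delta)$. The cases $\sigma\in\{0,1\}$ are trivial. Otherwise consider the intervals
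$$I_u=[G_\alpha^{-1}(u),\,G_\alpha^{-1}(u+\sigma)],\qquad 0\le u\le1-\sigma.$$
Each has $S_\alpha=\sigma$. The two extreme ones are half-lines, so by Lemma 1 and continuity some $I=I_u$ has $S_\beta(\mathbf 1_I)=S_\beta(\delta)$. If $I$ is a half-line, uniqueness in Lemma 1 gives $\delta=\mathbf 1_I$.

Suppose $I$ is bounded. The ratio $\varphi=g_\beta/g_\alpha$ is strictly monotone, and $g_\gamma/g_\alpha$ is a positive multiple of $\varphi^{\,t}$, where $t=(b_\gamma-b_\alpha)/(b_\beta-b_\alpha)$. By adjacency $t\notin[0,1]$, so $g_\gamma/g_\alpha$ is a convex function of $\varphi$. Let $\lambda+\lambda'\varphi$ be its chord between the endpoints of $I$. Then $W=g_\gamma-\lambda g_\alpha-\lambda'g_\beta$ is nonpositive on $I$ and nonnegative elsewhere. Therefore
$$S_\gamma(\delta)-S_\gamma(\mathbf 1_I)=\int(\delta-\mathbf 1_I)\,W\ge0.\qquad∎$$

**Proof of Theorem 3.** (a) For each $\alpha$, take a classifier in $M$ that attains $S_\alpha(M)$ and apply Lemma 3. The resulting interval rule attains $S_\alpha(M)$ and exceeds no $S_\gamma(M)$. The menu of these rules has the same vector $(S_\beta)_\beta$ as $M$.

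(b) Write $S_\beta=S_\beta(M)$ and $\ell=\min\{S_0,S_1\}$. If $S_\chi\le\ell$, cheating is strictly worse than abstaining when $c>0$, and strictly worse than complying when $c<0$. Adding the lottery $\ell$ to $M$ then gives an equivalent menu. So we may assume $S_\chi\ge\ell$.

Suppose $\ell=S_0$. Let $\delta^\chi,\delta^1\in M$ attain $S_\chi$ and $S_1$, and choose $\tau$ with $S_\chi(\delta_\tau)=S_\chi$. By Lemma 1,
$$S_0(\delta_\tau)\le S_0(\delta^\chi)\le S_0 .$$
Again by Lemma 1, the positive threshold rule that matches $S_\chi(\delta^1)$ has true positive rate at least $S_1$. Its cut is at least $\tau$, because $S_\chi(\delta^1)\le S_\chi$. Hence
$$S_1(\delta_\tau)\ge S_1\ge S_1(\delta^\chi).$$
Some convex combination $\delta$ of $\delta_\tau$ and $\delta^\chi$ thus has $S_\chi(\delta)=S_\chi$, $S_1(\delta)=S_1$ and $S_0(\delta)\le S_0$. By Lemma 3, an interval rule $\mathbf 1_I$ has the same three properties. The menu $\{\mathbf 1_I,\ell\}$ has vector $(S_0,S_\chi,S_1)$.

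This construction used only the signal distributions. The case $\ell=S_1$ follows by reflecting the score and exchanging the labels $0$ and $1$. ∎

### A.2 Discussion of the Restriction to Menus

The designer might instead offer finitely many options, each a finitely supported distribution over classifiers, and reveal the draw before the individual acts. The weak inequalities of Theorem 1, and hence Theorem 2, extend to every such mechanism in which each individual complies with probability zero or one. Her choice among noncompliant behaviors may still depend on the draw.

To see this, let $U(c)$ be her optimal expected payoff, let $S_1$ be the largest expected true positive rate of any option, and put $Z(c)=U(c)-rS_1+c$. This function is convex and piecewise linear, is zero for low $c$, and has slope $1$ for high $c$. Away from its kinks her reward probability is $(U-cU')/r$, so Lemma 2(a) holds as before. She can always pick the option attaining $S_1$ and choose $\beta$ whatever the draw. Lemma 1, applied to the average classifier of that option, therefore gives (6). Finally, up to a null set, those who comply with certainty are those with $Z'(c)=0$, and each is rewarded with probability $S_1$. If nobody else complies, (1) and Steps 1–3 of the proof of Theorem 1 apply unchanged.

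When some individuals comply after some draws and not after others, $Z$ no longer determines prevalence. We make no optimality claim against such mechanisms.
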